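\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\U}{\mathcal{U}}

\title{From Vote Gap to Lock Time:\\
A Short Proof of the Lock-Time Law in LLM Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plurality vote over $B$ sampled responses is often settled before the last response arrives. The lock-time law of \citet{li2026} gives a strong law and a central limit theorem for the time at which this happens. We give a shorter, self-contained proof of the whole theorem. The proof follows one nondecreasing quantity: the number of calls made plus the gap between the two largest vote counts. On every trajectory, the vote is locked when this quantity exceeds $B$ and unlocked when it is below $B$. The limit laws then follow by elementary inversion, with no separate argument for tied modes or unseen answers. The same comparison gives the limiting fluctuations under every iid response law on a countable answer universe, with arbitrary ties.
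\end{abstract}

\section{Introduction}

A common way to improve a language model's answer is to sample many responses and return the most frequent one \citep{wang2023}. With a budget of $B$ calls, sampling can stop as soon as the remaining calls cannot change the result. \citet[Theorem~5.3]{li2026} show that under iid calls this \emph{lock time} is asymptotic to $B/(1+m)$, where $m$ is the difference between the two largest answer probabilities. They also obtain Gaussian fluctuations when the mode and the runner-up are unique. Their proof analyzes a system of tie-adjusted inequalities, one for each rival of the leader.

Little of that system matters at any given prefix. For example, take $B=16$ and counts $(7,3,1)$ after eleven calls. The calls made and the lead add up to $11+4=15$, and the vote is still open. Another vote for the leader raises the sum to $17$ and settles the result. A vote for the third answer instead raises it to exactly $16$, and only in this borderline case does tie breaking matter. This suggests the following question:
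\begin{quote}
\emph{Can the entire lock-time law be read off from this sum, without tracking which answer leads or how ties are broken?}
\end{quote}
We show that it can. The sum, which we call the \textbf{locking clock}, never decreases, even when the lead changes hands. Up to the borderline case, the lock time is therefore the inverse of one monotone sequence that does not depend on the budget.

This note makes two contributions:
\begin{itemize}
\item \textbf{A short proof at full strength.} We prove all three parts of the lock-time law, for both stopping rules of Li and Li, directly from the definitions (Theorem~\ref{thm:main}). The ingredients are one deterministic comparison (Lemma~\ref{lem:clock}) and the classical strong law and central limit theorem for bounded iid variables. The complete argument is in Appendices~\ref{app:clock} and~\ref{app:main}.
\item \textbf{Fluctuations for every response law.} The same comparison covers tied modes, tied runners-up and countably many answers, which the original fluctuation statement excludes (Corollary~\ref{cor:all}).
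\end{itemize}

\section{A Monotone Clock for Finite-Budget Voting}

\subsection{Vote Counts and Stopping Rules}

We use the definitions of \citet{li2026}. The answer universe $\U$ is finite, $|\U|\geq2$, and $\kappa$ is an injective tie priority on $\U$. The responses $Z_1,Z_2,\ldots$ take values in $\U\cup\{\bot\}$, where $\bot$ is an abstention. For $N\geq0$ and $y\in\U$, let $v_N(y)=\#\{i\leq N:Z_i=y\}$. When $v_N\neq0$, the current winner $w_N$ is the most-voted answer, with ties going to the larger priority. The recovery threshold of $y$ and the reachable set with $r$ calls left are
\begin{align*}
L_y(v)&=\max\Bigl\{0,\ 1-v(y),\ \max_{a\neq y}\bigl(v(a)-v(y)+\mathbf{1}\{\kappa(a)>\kappa(y)\}\bigr)\Bigr\},\\
\mathcal{R}_r(v)&=\{y\in\U:L_y(v)\leq r\}.
\end{align*}
Thus $L_y(v)$ counts the extra votes that $y$ needs in order to win.

Fix an integer budget $B\geq1$. The \emph{exact rule} certifies a prefix $N\in\{1,\ldots,B\}$ if $v_N\neq0$ and $\mathcal{R}_{B-N}(v_N)=\{w_N\}$. The \emph{open-universe rule} guards against unseen answers by also demanding $v_N(w_N)>B-N$. The lock time $\tau_B$ is the first certified prefix, or $B$ if there is none. Throughout, $\tau_B$ denotes the lock time of \emph{either} rule.

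\subsection{The Vote Gap and the Locking Clock}

For a real vector $v$ indexed by answers, let
\[
g(v)=\max_{w}\,\min_{a\neq w}\,\bigl(v(w)-v(a)\bigr).
\]
This is the largest entry minus the second largest, counted with multiplicity. It is nonnegative and continuous, and $g(cv)=c\,g(v)$ for $c>0$. The locking clock is
\begin{equation}
S_N=N+g(v_N)=\max_{w}\,\min_{a\neq w}\,\bigl(N+v_N(w)-v_N(a)\bigr).
\label{eq:clock}
\end{equation}

\begin{lemma}[Clock comparison]
\label{lem:clock}
On every trajectory, for either rule and all integers $B\geq1$ and $n\geq0$,
\[
S_n>B\quad\Longrightarrow\quad\tau_B\leq n\quad\Longrightarrow\quad S_n\geq B.
\]
\end{lemma}

A lead larger than the remaining budget is safe against every rival, seen or unseen, and a lead smaller than the remaining budget can be overturned. Monotonicity of the clock turns these two observations into a statement about $\tau_B$ (proof: Appendix~\ref{app:clock}).

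\section{Limit Laws for Decision Locking}

Now let the responses be iid, with $p_y=\Pr(Z_1=y)$. Write $p=(p_y)_{y\in\U}$, so that any missing mass is the abstention probability, and put $m=g(p)\in[0,1]$. If the mode $w^\star$ is unique, then $m=p_{w^\star}-\max_{a\neq w^\star}p_a>0$. If the mode is tied, then $m=0$.

\begin{theorem}[Lock-time law; \citealp{li2026}]
\label{thm:main}
The following hold for both the exact rule and the open-universe rule.
\begin{enumerate}
\item[(i)] With probability one, $\tau_B/B\to1/(1+m)$ and $(B-\tau_B)/B\to m/(1+m)$ as $B\to\infty$. In particular, the limiting saving lies in $(0,\frac12]$ for a unique mode, and $\tau_B/B\to1$ for a tied mode.
\item[(ii)] Suppose that the mode $w^\star$ and the runner-up $a_2$ are both unique, and that $\sigma^2=p_{w^\star}+p_{a_2}-m^2$ is positive. Then
\[
\frac{\tau_B-B/(1+m)}{\sqrt B}\ \Rightarrow\ \mathcal{N}\Bigl(0,\frac{\sigma^2}{(1+m)^3}\Bigr).
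\]
\item[(iii)] The bound $\tau_B\geq B/2$ holds on all trajectories and at all budgets.
\end{enumerate}
\end{theorem}

Each part inverts a property of the clock: it has asymptotic speed $1+m$, its fluctuations are Gaussian, and it satisfies $S_N\leq2N$ (proof: Appendix~\ref{app:main}).

\paragraph{What happens with ties or infinitely many answers?}
Only the fluctuations of the gap change. Allow $\U$ to be countable, with the same definitions, and let $q$ be the second-largest entry of $p$, counted with multiplicity. If $q>0$, let $T=\{y\in\U:p_y\geq q\}$. If $q=0$, let $T$ be any pair of answers containing the support of $p$. In both cases $2\leq|T|<\infty$. Let $(\xi_y)_{y\in T}$ be centered Gaussian with $\operatorname{Cov}(\xi_y,\xi_a)=p_y\mathbf{1}\{y=a\}-p_yp_a$.

\begin{corollary}[Arbitrary response laws]
\label{cor:all}
For every iid response law on a finite or countable universe with $|\U|\geq2$, and for either rule, parts (i) and (iii) of Theorem~\ref{thm:main} hold, and
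\[
\frac{\tau_B-B/(1+m)}{\sqrt B}\ \Rightarrow\ -\frac{\Gamma}{(1+m)^{3/2}},
\qquad
\Gamma=\begin{cases}
\xi_{w^\star}-\max_{a\in T\setminus\{w^\star\}}\xi_a, & m>0,\\
g(\xi), & m=0.
\end{cases}
\]
\end{corollary}

The limit is the first-order change in the gap when $p$ is perturbed in the direction $\xi$, rescaled by the inversion (proof: Appendix~\ref{app:all}). For example, with exactly two modes of probability $q$ each, $(B-\tau_B)/\sqrt B$ converges to the absolute value of an $\mathcal{N}(0,2q)$ variable.

\section{Conclusion}

Both locking rules are bracketed by the times at which a single monotone clock reaches and exceeds the budget. This comparison is deterministic and holds at every budget. It reduces the lock-time law to the behavior of the two largest counts at a fixed sample size.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2023)]{aggarwal2023}
P.~Aggarwal, A.~Madaan, Y.~Yang, and Mausam.
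Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs.
In \emph{Proceedings of EMNLP}, pp.~12375--12396, 2023.

\bibitem[Alling(1963)]{alling1963}
D.~W. Alling.
Early decision in the Wilcoxon two-sample test.
\emph{Journal of the American Statistical Association}, 58(303):713--720, 1963.

\bibitem[Bechhofer and Kulkarni(1984)]{bechhofer1984}
R.~E. Bechhofer and R.~V. Kulkarni.
Closed sequential procedures for selecting the multinomial events which have the largest probabilities.
\emph{Communications in Statistics: Theory and Methods}, 13(24):2997--3031, 1984.

\bibitem[Glynn and Whitt(1988)]{glynn1988}
P.~W. Glynn and W.~Whitt.
Ordinary CLT and WLLN versions of $L=\lambda W$.
\emph{Mathematics of Operations Research}, 13(4):674--692, 1988.

\bibitem[Gut(1992)]{gut1992}
A.~Gut.
First passage times for perturbed random walks.
\emph{Sequential Analysis}, 11:149--179, 1992.

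\bibitem[Gut(2009)]{gut2009}
A.~Gut.
\emph{Stopped Random Walks: Limit Theorems and Applications}.
Springer, second edition, 2009.

\bibitem[Janson et~al.(2025)]{janson2025}
S.~Janson, L.~Martinez, and D.~Zeilberger.
How many coin tosses would you need until you get $n$ Heads or $m$ Tails?
arXiv:2512.07803, 2025.

\bibitem[Li and Li(2026)]{li2026}
S.~Li and J.~Li.
From discovery to decision: Finite-budget recoverability in LLM voting.
arXiv:2610.01014, 2026.

\bibitem[Volkov and Wiktorsson(2025)]{volkov2025}
S.~Volkov and M.~Wiktorsson.
First to reach $n$ game.
arXiv:2506.08782, 2025.

\bibitem[Wang et~al.(2023)]{wang2023}
X.~Wang, J.~Wei, D.~Schuurmans, Q.~Le, E.~Chi, S.~Narang, A.~Chowdhery, and D.~Zhou.
Self-consistency improves chain of thought reasoning in language models.
In \emph{International Conference on Learning Representations}, 2023.

\end{thebibliography}

\appendix

\section{Related Work}

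\paragraph{The lock-time law and its original proof.}
The model, both rules and Theorem~\ref{thm:main} are due to \citet{li2026}, whose Appendix~B.4 contains the only earlier proof that we know. For part (ii), they observe that only the runner-up matters asymptotically and invert the random walk $N+v_N(w^\star)-v_N(a_2)$. We keep that observation and their choice of sample size in the inversion. Our change is to invert the max--min \eqref{eq:clock} of all the pairwise walks. Their walk describes the lock time only for large budgets and under uniqueness assumptions. The max--min describes it on every trajectory, which removes the steps listed in Table~\ref{tab:steps}. They also note that part (i) extends to countable universes, and they prove fluctuations only for finite ones.

\begin{table}[ht]
\centering\small
\caption{Steps of the original proof and what replaces them.}
\label{tab:steps}
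\smallskip
\begin{tabularx}{\linewidth}{@{}XX@{}}
\toprule
\citet{li2026} & This note\\
\midrule
Exact tie-adjusted form of the certificate & Upper and lower bounds on $L_y$ by the gap\\
\addlinespace
Uniform $\varepsilon$-estimates, identification of the leader, and separate upper and lower bounds for (i) & Division of \eqref{eq:squeeze} by $\tau_B$\\
\addlinespace
A further argument for tied modes & Not needed, since $g$ is continuous at ties\\
\addlinespace
A lemma comparing the two rules, based on contraction of reachable sets & Not needed, since Lemma~\ref{lem:clock} treats both rules at once\\
\addlinespace
An auxiliary passage time for (ii), and a proof that it eventually equals $\tau_B$ & Direct bounds \eqref{eq:cdf} on the distribution of $\tau_B$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Curtailment and top-two statistics.}
Ending a fixed-sample procedure once its outcome is forced is classical \citep{alling1963}. So is the comparison of the lead with the number of remaining observations in multinomial selection \citep{bechhofer1984}. In LLM voting, \citet{aggarwal2023} base a statistical stopping rule on the two largest counts. With two answers, no abstentions and $B=2k-1$, locking is a race to $k$ votes. Limit laws for that race are known, including for a fair coin \citep[see][]{volkov2025,janson2025}, and Corollary~\ref{cor:all} is not new in that case.

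\paragraph{Inversion of monotone processes.}
Squeezing a level between consecutive values of a process, and inverting distribution functions, are standard techniques of renewal theory \citep{gut2009}. Related transfers of limit theorems are available for dependent sequences \citep{glynn1988} and for perturbed random walks \citep{gut1992}. We borrow the two techniques and carry them out in full, so no theorem from these works is assumed.

\section{The Locking Clock: Proofs}

\subsection{The Clock Comparison}
\label{app:clock}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Suppose that $S_n>B$. Since $\tau_B\leq B$, we may assume $n<B$. Then $g(v_n)>B-n>0$, so $v_n\neq0$. The winner $w=w_n$ has $L_w(v_n)=0$ and $v_n(w)\geq g(v_n)>B-n$, and every $y\neq w$ has
\[
L_y(v_n)\geq v_n(w)-v_n(y)\geq g(v_n)>B-n.
\]
Both rules therefore certify $n$, and $\tau_B\leq n$.

For the second implication, each term $N+v_N(w)-v_N(a)$ in \eqref{eq:clock} is nondecreasing in $N$, and hence so is $S_N$. It thus suffices to show $S_N\geq B$ at $N=\tau_B$. This is clear if $N=B$. Otherwise $N$ is certified. A most-voted rival $y$ of $w_N$ is then unreachable and trails no answer by more than $g(v_N)$, so
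\[
B-N<L_y(v_N)\leq g(v_N)+1.
\]
As these are integers, $S_N\geq B$.
\end{proof}

\subsection{The Lock-Time Law}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
Lemma~\ref{lem:clock} at $n=\tau_B-1$ and $n=\tau_B$ gives
\begin{equation}
S_{\tau_B-1}\leq B\leq S_{\tau_B}.
\label{eq:squeeze}
\end{equation}
Since $S_N\leq2N$, part (iii) follows, and in particular $\tau_B\to\infty$. By the strong law and the continuity of $g$, almost surely $S_N/N=1+g(v_N/N)\to1+m$. Dividing \eqref{eq:squeeze} by $\tau_B$ yields $B/\tau_B\to1+m$, which is part (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By the strong law, almost surely $g(v_n)=v_n(w^\star)-v_n(a_2)$ for all large $n$. The right side is a sum of $n$ iid variables with mean $m$ and variance $\sigma^2$. With $\mu=1+m$ and $\Gamma\sim\mathcal{N}(0,\sigma^2)$, the central limit theorem gives
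\begin{equation}
(S_n-\mu n)/\sqrt n\ \Rightarrow\ \Gamma.
\label{eq:clockclt}
\end{equation}
Fix $x\in\mathbb{R}$ and take $n=\lfloor B/\mu+x\sqrt B\rfloor$ for large $B$, so that $(B-\mu n)/\sqrt n\to-\mu^{3/2}x$. By Lemma~\ref{lem:clock},
\begin{equation}
\Pr(S_n>B)\ \leq\ \Pr(\tau_B\leq n)=\Pr\Bigl(\frac{\tau_B-B/\mu}{\sqrt B}\leq x\Bigr)\ \leq\ \Pr(S_n\geq B).
\label{eq:cdf}
\end{equation}
Since $\Gamma$ has no atom at $-\mu^{3/2}x$, \eqref{eq:clockclt} shows that both outer terms tend to $\Pr(\Gamma\geq-\mu^{3/2}x)$. Hence $(\tau_B-B/\mu)/\sqrt B\Rightarrow-\mu^{-3/2}\Gamma$, whose law is $\mathcal{N}(0,\sigma^2/\mu^3)$.
\end{proof}

\subsection{Ties and Countable Universes}
\label{app:all}

This extension is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Each $v_N$ takes finitely many values, so all maxima and minima in Appendix~\ref{app:clock} are attained. Lemma~\ref{lem:clock}, \eqref{eq:squeeze} and part (iii) therefore hold unchanged.

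Almost surely, $g(v_n)=g(v_n|_T)$ for all large $n$. If $q=0$, this is because answers outside $T$ receive no votes. If $q>0$, choose a finite set $F$ with $T\subseteq F\subseteq\U$ and $\sum_{y\in\U\setminus F}p_y<q$. By the strong law, every answer in $T$ has limiting frequency at least $q$. Every answer in $F\setminus T$ has limiting frequency below $q$, as do all answers in $\U\setminus F$ taken together. The two largest counts thus eventually belong to $T$. It follows that $S_n/n\to1+g(p|_T)=1+m$, and \eqref{eq:squeeze} gives part (i).

Put $\mu=1+m$ and $D_n=(v_n-np)|_T/\sqrt n$. The multivariate central limit theorem gives $D_n\Rightarrow\xi$. If $m>0$, then $w^\star$ eventually leads and $p$ equals $q$ on $T\setminus\{w^\star\}$. If $m=0$, then $p$ is constant on $T$, and subtracting a constant from every entry leaves $g$ unchanged. So almost surely, for all large $n$,
\[
\frac{S_n-\mu n}{\sqrt n}=
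\begin{cases}
D_n(w^\star)-\max_{a\in T\setminus\{w^\star\}}D_n(a), & m>0,\\
g(D_n), & m=0.
\end{cases}
\]
Both expressions are continuous in $D_n$, so \eqref{eq:clockclt} holds with the $\Gamma$ of the corollary. The argument following \eqref{eq:clockclt} applies at every $x$ where $-\mu^{-3/2}\Gamma$ has no atom, which proves the stated convergence in distribution.
\end{proof}

\end{document}
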